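# RELATIONAL LABELS AFTER STRUCTURAL POISONING: CUT COVERAGE AND A SHARP FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When poisoning hides independent block labels, minimax risk is governed by the mass of the blocks that supervision misses. We determine how far this principle extends to the relational poisoning model of Anonymous (2027), where noiseless labels compare hidden bits along the edges of a known dependency graph. Our invariant, *cut coverage*, is the largest expected mass of missed cuts around disjoint vertex sets that fit the edit budget. For every connected simple dependency graph and every budget, the minimax risk with $m$ uniformly sampled labels is at least a quarter of cut coverage. Conversely, if $m$ is at most a quarter of the population and $0<\eta\le1$, any label count above $(2+\eta)m$ brings the risk down to $O(1/\eta)$ times that coverage. The implied constant is absolute. The factor two is optimal: we construct graphs on which the risk with $2m$ labels exceeds the coverage at $m$ by an arbitrarily large factor. A decoder attains the upper bound, and does so in polynomial time up to any inverse-polynomial additive error.

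## 1 INTRODUCTION

A relational label can be inferred without being observed, since a labeled path determines the relation between its ends. An edit budget permits further inferences, since some explanations of the data need too many edits. It is therefore unclear whether counting missed labels can describe relational risk.

Anonymous (2027), hereafter LSP, proves an exact coverage law for independent blocks and studies relational labels separately. Its Theorem O.1 determines relational risk on complete graphs within a factor of 113. For general regular graphs, its Proposition P.1 gives a union bound over connected sets, which the authors note need not match the risk. Its Proposition P.2 shows that degree alone cannot determine the answer.

We ask whether a coverage law holds on every dependency graph. Cuts take the place of blocks. The resulting law predicts the number of labels within a factor approaching two, and that factor cannot be reduced. Our contributions are as follows.

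- **A law for all dependency graphs.** Cut coverage at $m$ labels bounds the risk from below at $m$ labels. For $m$ up to a quarter of the population, it bounds the risk from above just beyond $2m$ labels. There is no logarithmic loss and no enlargement of the budget (Section 4).
- **The limit of coverage.** A multiscale chain of cliques rules out an upper bound at $2m$ labels, whatever the constant (Section 5).
- **Geometry and decoding.** In an explicit accuracy range, all regular graphs of the same size and the same large degree have equal label complexity within a factor $2+o(1)$. On an irregular graph, LSP's minimum-cardinality decoder loses a factor of order $\sqrt B$ in risk, where $B$ is the budget (Section 6).

## 2 RELATED WORK

**Inference from pairwise labels.** Predicting signs along paths is classical (Cesa-Bianchi et al., 2012). Abbe et al. (2014) and Chen et al. (2016) relate exact recovery from noisy pairwise measurements to expansion, minimum cuts and cut counts. The conditions of Chen et al. match up to constants on homogeneous graphs. Foster et al. (2018) study vertex Hamming error with side information. Our labels are noiseless, but our bounds apply to each graph and account for a hard cardinality budget. Our lower bound is an Assouad-type argument that combines the isolation and split-clique priors of LSP.

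**Reliability and graph sampling.** Classical reliability bounds express disconnection probability through the minimum cut, within a factor polynomial in the number of vertices (Lomonosov & Polesskii, 1972; Karger, 1999). We borrow three tools from this area:

- decomposition by edge strength or matroid density (Benczúr & Karger, 2015; Santiago et al., 2023);
- exponential decay of rank deficiency in a uniformly dense graph (see Karger, 1998);
- the sequential sampling argument of Karger et al. (1995).

The number two comes from the gap between cuts and spanning-tree packings (Nash-Williams, 1961; Tutte, 1961). These tools concern all components of a sample. We need to control only those small enough to be reversed within the budget, while keeping the sharp exponent.

**Load balancing.** Our decoder uses the minimum-norm assignment of Fujishige (1980). Its efficient version uses exchangeability in the manner of Haussler et al. (1994).

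## 3 RELATIONAL POISONING MODEL

**Protocol and risk.** We use the experiment of LSP, Appendices K–L. Let $H=(V,E)$ be a known connected simple graph with $r\ge2$ vertices, and let $B\ge1$ be an integer. The physical graph has an anchor and a pendant for each vertex, and a query node for each edge. It thus has $N=2r+|E|$ nodes.

In world $\theta\in\{0,1\}^V$, the anchor–pendant edge at $v$ is present exactly when $\theta_v=1$. The query for $uv$ has label $\mathbf 1\{\theta_u=\theta_v\}$, and all other labels are zero. An attacker adds at most $B$ absent anchor–pendant edges. Then a uniform set of $m<N$ physical nodes is labeled.

The learner sees the released graph and these labels. Write $R^*(B,m)$ for the randomized minimax expected error fraction on the other $N-m$ nodes.

**Masks.** Let $\delta D$ be the set of edges of $H$ with exactly one end in $D$. Let $T$ be the set of vertices at which the attacker added an edge. After a known sign change on each query, the label of $f\in E$ is $\mathbf 1\{f\in\delta T\}$. Every $T$ with $|T|\le B$ is compatible with the release containing all pendant edges. Hence $R^*$ is the minimax risk of predicting $\delta T$ for an unknown mask $|T|\le B$ (LSP, Proposition K.1). We work in this form.

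**Cut coverage.** A fixed set of $Q$ nodes receives no label with probability

$$p_m(Q)=\binom{N-Q}{m}\Big/\binom Nm\le(1-m/N)^Q .$$

Call a family of disjoint nonempty sets $D_1,\dots,D_k\subseteq V$ *affordable* if $\sum_i\lceil |D_i|/2\rceil\le B$. Define

$$\mathcal C(B,m)=\frac1{N-m}\max_{\text{affordable }\{D_i\}}\ \sum_i|\delta D_i|\,p_m(|\delta D_i|).$$

This is LSP's uncovered mass with the cuts $\delta D_i$ as blocks. It involves only the sizes of sets and of their boundaries.

## 4 THE CUT-COVERAGE LAW

**Theorem 4.1 (Coverage on every dependency graph).** *There is an absolute constant $c$ such that the following hold for every $H$ and $B$ as above.*

***(i) Lower bound.*** *For $0\le m<N$,*

$$\boxed{R^*(B,m)\ge\tfrac14\,\mathcal C(B,m).}$$

***(ii) Upper bound.*** *For $0\le m\le N/4$ and $2m<m'<N$,*

$$\boxed{R^*(B,m')\le c\,\frac{m'}{m'-2m}\,\mathcal C(B,m).}$$

***(iii) Decoder.*** *A decoder depending only on $(H,B,m')$ attains the bound in (ii). For each $\xi>0$, a version running in time polynomial in $N$ and $1/\xi$ attains it up to an additive $\xi$.*

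*Proof sketch.* For (i), the attacker edits a random half of each $D_i$. The choice stays hidden unless $\delta D_i$ receives a label.

For (ii), a sampled component with more than $2B$ vertices is decoded correctly by majority. In each smaller component, the decoder assumes that one randomly chosen vertex was not edited. Balancing these choices reduces the problem to counting edges that leave small components.

To count them, we contract dense subgraphs in decreasing order of density and move every oversized part into a common root. An edge contracted at density $\lambda$ contributes order $(1-m'/N)^\lambda$. The parts left at that density have cuts of weighted average size at most $2\lambda$, which cut coverage controls. Appendix A gives the proof.

Let $m^*(\varepsilon)$ and $m_{\mathcal C}(\varepsilon)$ be the first label counts at which $R^*$ and $\mathcal C$, respectively, are at most $\varepsilon$. Use the value $N$ if there is none.

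**Corollary 4.2 (Label complexity).** *If $0<\eta\le1$ and $m_{\mathcal C}(\eta\varepsilon/(3c))\le N/4$, then*

$$m_{\mathcal C}(4\varepsilon)\le m^*(\varepsilon)\le(2+\eta)\,m_{\mathcal C}\!\left(\frac{\eta\varepsilon}{3c}\right)+1 .$$

*Proof.* Part (i) gives the first inequality. For the second, apply (ii) with $m=m_{\mathcal C}(\eta\varepsilon/(3c))$ and $m'=\lfloor(2+\eta)m\rfloor+1$. Then $m'<N$ because $N\ge5$, and $m'/(m'-2m)\le3/\eta$. □

## 5 THE FACTOR TWO IS NECESSARY

On $K_r$ with $r\ge16$, a family of singletons and LSP's Theorem O.1 give $R^*(B,m)\le57\,\mathcal C(B,m)$. Thus some graphs need no extra labels. Others need the full factor of two.

**Theorem 5.1 (Failure at twice the labels).** *For every integer $J\ge1$, there are a connected simple graph $H$ and a label count $1\le m\le N/4$ such that, with $B=r$,*

$$R^*(B,m')\ge\frac{\sqrt J}{120}\,\mathcal C(B,m)>0\qquad\text{for every }m'\le(2+1/J)m .$$

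So no inequality $R^*(B,2m)\le c'\,\mathcal C(B,m)$ holds on all graphs. At $m'=(2+\eta)m$, the best universal prefactor lies between orders $\eta^{-1/2}$ and $\eta^{-1}$.

*Proof sketch.* Join cliques in a path using bundles of edges of $J$ different sizes. One missed bundle causes errors, whereas an interior interval of cliques is hidden only if two bundles are missed. This doubles the exponent. We interleave the sizes so that all $J$ scales contribute to the risk, while disjoint intervals capture only an $O(J^{-1/2})$ fraction of it. Appendix B gives the proof.

## 6 REGULAR GRAPHS AND COMPONENT DECODERS

LSP separates two regular graphs by an unbounded risk ratio, but only at very fine accuracy. The law shows that at coarser accuracy, geometry changes label complexity by at most a factor of two.

**Corollary 6.1 (Regular graphs).** *Consider any sequence of connected simple $q$-regular graphs, budgets $1\le B\le r$ and accuracies $\varepsilon$. Suppose $h=\log(B/(r\varepsilon))\to\infty$ and $e^h=o(q)$. Then*

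$$\big(\tfrac12-o(1)\big)rh\le m^*(\varepsilon)\le(1+o(1))\,rh .$$

No expansion is assumed. The lower value is LSP's threshold for complete graphs.

LSP's minimum-cardinality decoder chooses, in every sampled component, the explanation with fewer edits. It cannot replace our decoder on general graphs.

**Proposition 6.2 (Minimum cardinality is suboptimal).** *For $B=k^2\to\infty$, there are connected simple graphs on which, uniformly for $4B\log B\le m\le B^{3/2}/5$, the minimax risk is $O(1/B)$ and the minimum-cardinality decoder has worst-case risk $\Omega(B^{-1/2})$.*

Appendix C proves both statements.

## 7 DISCUSSION AND LIMITATIONS

Coverage describes relational poisoning on all connected simple dependency graphs, with an optimal factor of two in labels. Theorem 4.1 also shows that our decoder, given slightly more than twice the labels, competes with the best decoder for each graph.

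We do not characterize risk within a constant at the *same* label count. Theorem 5.1 excludes this for cut coverage, but not for other invariants. On complete graphs, LSP's theorem remains sharper. The constant $c$ is large and unoptimized, and the order of the prefactor between $\eta^{-1/2}$ and $\eta^{-1}$ is open. All results assume noiseless labels and an attack chosen before sampling.

## A COMPLETE PROOF OF THEOREM 4.1

### A.1 LOWER BOUND

Fix an affordable family. Split each $D_i$ into two parts of size at most $\lceil|D_i|/2\rceil$, one possibly empty. Form $T$ by taking one part of each $D_i$, using independent fair coins. Then $|T|\le B$.

Reversing coin $i$ changes exactly the labels on $\delta D_i$. If the sample misses this cut, the reversal preserves all observations. Every edge of the cut is then a test node with conditional error probability $1/2$.

Each edge belongs to at most two of the cuts. The expected number of mistakes is therefore at least $\frac14\sum_i|\delta D_i|p_m(|\delta D_i|)$. Dividing by $N-m$ proves (i).

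### A.2 THE DECODER

Let $F\subseteq E$ be the edges whose queries are among the $m'$ sampled nodes. In each component $K$ of $(V,F)$, the labels determine $T\cap K$ up to complementation in $K$. The decoder chooses between these two candidates.

- If $|K|>2B$, choose the smaller candidate. This is always correct.
- If $|K|\le2B$, draw a vertex from a distribution $\pi_K$ on $K$, and choose the candidate that omits it. This is wrong with probability $\pi_K(T)$.

Predict the cut of the union of the chosen candidates. Every mistake is an edge leaving a wrongly decoded component.

For $|K|\le2B$, put $w_K=|\delta K|\Pr(K\text{ is a component})$. Define the loads $\rho_v=\sum_Kw_K\pi_K(v)$. The expected number of mistakes is at most $\rho(T)=\sum_{v\in T}\rho_v$. Set

$$\mu(A)=\sum_{K\subseteq A}w_K,\qquad \Phi(\mu)=\max_{\varnothing\ne A\subseteq V}\min\{1,B/|A|\}\,\mu(A).$$

**Lemma A.1 (Balanced loads).** *For any finite list of nonempty sets $K\subseteq V$ with weights $w_K\ge0$, there are distributions $\pi_K$ such that $\rho(T)\le2\Phi(\mu)$ whenever $|T|\le B$.*

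*Proof.* Choose the distributions to minimize $\sum_v\rho_v^2$. Each set of positive weight then assigns mass only to its vertices of least load. Hence $\rho(A)=\mu(A)$ for every upper level set $A$ of $\rho$.

Let $b=\min\{B,r\}$, and let $\beta$ be the $b$th largest load. Put $A_1=\{v:\rho_v>\beta\}$ and $A_2=\{v:\rho_v\ge\beta\}$. Then $|A_1|<b\le|A_2|$, and

$$\rho(T)\le\rho(A_1)+b\beta\le\mu(A_1)+\frac b{|A_2|}\mu(A_2)\le2\Phi(\mu).\qquad\square$$

The decoder therefore has risk at most $2\Phi(\mu)/(N-m')$.

**Efficient version.** Simulate $n-1$ further sets of sampled positions, and insert the actual set at a uniformly random place in the list. List all components of size at most $2B$ from the $n$ samples, with weights $|\delta K|/n$. Call the resulting set function $\widehat\mu$.

Choose distributions minimizing the sum of the $b$ largest loads. This is a linear program of polynomial size, which we solve without using the place of the actual sample. That place is independent of the list. So the expected number of mistakes is at most $\mathbb E\rho(T)\le2\mathbb E\Phi(\widehat\mu)$.

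Each $\widehat\mu(A)$ is an average of $n$ independent variables with mean $\mu(A)$. They lie in $[0,2(N-m')]$, because edges between components are unsampled. Hoeffding's maximal inequality over the $2^r$ sets $A$ gives

$$\mathbb E\Phi(\widehat\mu)\le\Phi(\mu)+2(N-m')\sqrt{r\log2/(2n)}.$$

The risk bound increases by at most $3\sqrt{r/n}$. Taking $n=\lceil9r/\xi^2\rceil$ gives the claimed additive error.

### A.3 CONTRACTION LEVELS

It remains to bound $\mu(A)$. Fix a nonempty $A\subseteq V$, and put

$$x=1-m/N,\qquad y=1-m'/N.$$

A nonempty vertex set is *small* if it lies in $A$ and has at most $2B$ vertices. Otherwise it is *large*. Supersets of large sets are large. Define

$$\Psi(A)=\max\Big\{\sum_i|\delta D_i|\,p_m(|\delta D_i|):\ D_i\text{ disjoint and small}\Big\}.$$

We maintain a partition of $V$ into small parts and one possibly empty *root*. Initially the small parts are the singletons of $A$, and the root is $V\setminus A$. The *quotient* is the multigraph obtained by contracting each part and deleting loops.

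Run phases $\lambda=|E|,|E|-1,\dots,1$. In phase $\lambda$, repeat the following while some set $W$ of at least two quotient nodes spans at least $\lambda(|W|-1)$ edges:

1. Choose an inclusion-minimal such $W$.
2. Record the multigraph $\Gamma$ induced on $W$, with *level* $\lambda$ and *rank* $|W|-1$.
3. Merge the parts in $W$. If $W$ contains the root, the result is the new root. Otherwise, add the result to the root if it is large.

The level of an edge is the phase in which it becomes a loop. Every edge meeting $A$ receives a level. Let $n_\lambda$ count the edges of level $\lambda$, and put $g_\lambda=\sum_{j<\lambda}n_j$. The procedure has three properties.

**(a)** After all phases with index at least $\lambda$, the quotient has $g_\lambda$ edges, and any $j+1$ of its nodes span at most $\lambda j$ edges. For $\lambda>|E|$, this refers to the initial quotient.

**(b)** The recorded graphs are edge-disjoint, and their edges have the level of the graph. Those of level $\lambda$ therefore have total rank at most $n_\lambda/\lambda$.

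**(c)** Suppose the edges of a recorded graph of level $\lambda$ are deleted independently with probability $z\in(0,1]$. If $k$ components remain, then $\mathbb E[k-1]\le(|W|-1)z^\lambda$.

To prove (c), partition $W$ into $k\ge2$ classes. By minimality, the classes together span at most $\lambda(|W|-k)$ edges. So at least $\lambda(k-1)$ edges cross between classes. Now let edges arrive at independent exponential times of rate one. With $k$ components present, mergers occur at rate at least $\lambda(k-1)$. Thus $\frac d{dt}\mathbb E[k-1]\le-\lambda\,\mathbb E[k-1]$. Take $t=-\log z$.

### A.4 COVERAGE CONTROLS THE LOW LEVELS

**Lemma A.2.** *There is an absolute constant $c_0$ such that $g_\lambda x^{2\lambda}\le c_0\Psi(A)$ for all $\lambda\ge1$ and $m\le N/4$.*

*Proof.* Let $Q_i$ be the boundary sizes of the small parts in the quotient from (a). Then $\sum_iQ_ip_m(Q_i)\le\Psi(A)$.

We use the product formula $p_m(Q)=\prod_{i<Q}(1-m/(N-i))$. Any vertex degree $Q$ satisfies $3Q<N$, since $Q<r$ and $Q\le|E|$. Therefore

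$$p_m(Q)\ge\Big(1-\frac{3m}{2N}\Big)^Q\ge x^{5Q/3}\qquad\text{for every vertex degree }Q. \tag{1}$$

The second inequality holds because $(1-\tau)^{5/3}\le1-3\tau/2$ on $[0,1/4]$, by convexity and comparison at the endpoints.

If $N<160$, one singleton of $A$ and (1) bound $\Psi(A)$ below by an absolute constant, and the lemma follows. Assume $N\ge160$.

*Case 1: $\lambda^2\le10N$.* Let $k$ count the small parts with $Q_i>\lambda$, and let $\Sigma$ be the sum of the other $Q_i$. The $k$ parts and the root span at most $\lambda k$ edges. At most $\Sigma$ edges remain. Hence

$$g_\lambda\le\lambda k+\Sigma,\qquad\sum_{Q_i>\lambda}Q_i\le2\lambda k+\Sigma .$$

Put $b_i=\min\{Q_i,\lambda\}$. Then $\sum_ib_i=\lambda k+\Sigma$, and

$$\sum_ib_iQ_i\le\lambda(2\lambda k+\Sigma)+\lambda\Sigma=2\lambda\sum_ib_i .$$

The linear interpolation of $p_m$ on $[0,N]$ is nonincreasing and convex, because $p_m(Q)-p_m(Q+1)=\binom{N-Q-1}{m-1}/\binom Nm$. Also $2\lambda\le N/2$. Jensen's inequality gives

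$$\Psi(A)\ge\sum_ib_ip_m(Q_i)\ge g_\lambda\,p_m(2\lambda).$$

For $i<2\lambda$,

$$\frac{1-m/(N-i)}x=1-\frac{im}{(N-i)(N-m)}\ge1-\frac{2i}{3N}\ge e^{-i/N}.$$

Multiplying gives $p_m(2\lambda)\ge e^{-2\lambda^2/N}x^{2\lambda}\ge e^{-20}x^{2\lambda}$, which settles this case.

*Case 2: $\lambda^2>10N$.* Every merger so far has involved the root. Otherwise, the first exception would consist of $j+1$ vertices spanning at least $\lambda j$ edges. Simplicity would force $j\ge2\lambda-1$, and hence $|E|\ge\lambda^2>N$. So all small parts are singletons.

Now let $k$ count the singletons with degree above $6\lambda/5$, and let $\Sigma$ be the sum of the degrees of the other small parts. The handshake bound gives $k\le2N/\lambda<\lambda/5$.

The $k$ vertices and the root span at most $\lambda k$ edges. At most $k^2/2$ of these have both ends among the $k$ vertices. Therefore

$$\tfrac65\lambda k\le\lambda k+\tfrac12k^2+\Sigma\le\tfrac{11}{10}\lambda k+\Sigma .$$

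Thus $g_\lambda\le\lambda k+\Sigma\le11\Sigma$. Applying (1) to the singletons of degree at most $6\lambda/5$ gives $\Psi(A)\ge\Sigma x^{2\lambda}$. □

### A.5 EDGES LEAVING SMALL COMPONENTS

Call an edge *exposed* in $F$ if it leaves a small component of $(V,F)$. Let $X(F)$ count exposed edges, and let $s(F)$ count small components.

An unexposed edge stays unexposed when $F$ grows. Adding an exposed edge lowers $s$ by one or two. Adding any other edge leaves $s$ unchanged.

**Lemma A.3.** *If $F$ omits each edge independently with probability $y\in(0,1)$, then*

$$\mathbb EX(F)\le25\sum_{\lambda\ge1}n_\lambda y^\lambda .$$

*Proof.* Edges inside $V\setminus A$ are never exposed. For each $a\in\{1,2,4,\dots\}$, let $L_a$ be the edges with level in $[a,2a)$, and put $\sigma=1/(2a)$. For integers $\lambda<2a$ we have $(1-\sigma)^\lambda\ge1/e$.

If $y>1-\sigma$, we simply use

$$|L_a|\le e\sum_{a\le\lambda<2a}n_\lambda y^\lambda . \tag{2}$$

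Suppose now that $y\le1-\sigma$. Generate $F$ in two rounds. The first round produces $F_1$ by omitting edges of $L_a$ with probability $y/(1-\sigma)$ and other edges with probability $y$. The second round visits the edges of $L_a$ in a fixed order and adds each independently with probability $\sigma$.

*A repair set.* For each recorded graph $\Gamma$ of level at least $a$, choose a smallest set of its edges that, together with its edges in $F_1$, connects it. Let $P$ be the union of these sets. Properties (b) and (c) give

$$\mathbb E|P|\le e\sum_{\lambda\ge a}\frac{n_\lambda}\lambda y^\lambda . \tag{3}$$

Throughout the phases with index at least $a$, two statements hold in $(V,F_1\cup P)$:

- each small part lies in a single component;
- each root vertex lies in a large component.

Both hold initially. A merger without the root joins its parts through the repaired graph $\Gamma$. If their union is large, so is the component containing it. A merger with the root connects every participating small part to some earlier root vertex, whose component is large. This proves both statements by induction.

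After phase $a$, the ends of any edge of $L_a$ lie in one small part or both lie in the root. So no edge of $L_a$ is exposed in $F_1\cup P$, or in any superset of it. Since $F\setminus F_1\subseteq L_a$,

$$s(F)\ge s(F\cup P)=s(F_1\cup P)\ge s(F_1)-2|P|. \tag{4}$$

*The second round.* Let $Y$ count the edges of $L_a$ that are exposed when visited. Each is then added with probability $\sigma$, which lowers $s$ by at least one. By (4), $\sigma\,\mathbb EY\le2\,\mathbb E|P|$.

Every edge of $L_a$ exposed in $F$ was exposed when visited. By (3), the expected number of such edges is at most

$$4ea\sum_{\lambda\ge a}\frac{n_\lambda}{\lambda}y^\lambda . \tag{5}$$

The powers of two not exceeding $\lambda$ sum to at most $2\lambda$. Summing (2) and (5) over $a$ gives the lemma with constant $9e<25$. □

### A.6 COMPLETION OF THE UPPER BOUND

Label each physical node independently with probability $m'/N$. A binomial variable with integer mean has that mean as a median (Jogdeo & Samuels, 1968). So at most $m'$ nodes are labeled with probability at least $1/2$. Given its size, the labeled set is uniform.

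Since $X$ is nonincreasing, its expectation under a uniform $m'$-sample is at most twice its expectation under independent sampling. Each exposed edge leaves at most two small components. Lemma A.3 thus gives

$$\mu(A)\le100\sum_{\lambda\ge1}n_\lambda y^\lambda=100(1-y)\sum_{\lambda\ge1}g_{\lambda+1}y^\lambda .$$

We have $x^2-y\ge(m'-2m)/N>0$ and $x^2\ge9/16$. Lemma A.2 and a geometric sum yield

$$\mu(A)\le100c_0\,\Psi(A)\frac{y(1-y)}{x^2(x^2-y)}\le200c_0\,y\,\frac{m'}{m'-2m}\,\Psi(A). \tag{6}$$

Finally, take a family attaining $\Psi(A)$. Each member has cost $\lceil|D_i|/2\rceil\le B$, and the total cost is at most $|A|$. Divide the family into as few affordable families as possible. Any two of them have combined cost above $B$, so there are at most $\max\{1,2|A|/B\}$ of them. Hence

$$\min\{1,B/|A|\}\,\Psi(A)\le2(N-m)\,\mathcal C(B,m). \tag{7}$$

Combining (6), (7) and $N-m'=yN$ gives

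$$\frac{2\Phi(\mu)}{N-m'}\le800c_0\,\frac{m'}{m'-2m}\,\mathcal C(B,m).$$

With Appendix A.2, this proves (ii) and (iii). □

## B PROOF OF THEOREM 5.1

**Construction.** Fix $J$, and let $n\to\infty$. Take cliques numbered $0,\dots,2^J-1$, each with $n^2$ vertices. For $1\le t<2^J$, write $t$ as an odd multiple of $2^{J-j(t)}$. Exactly $2^{j-1}$ positions have $j(t)=j$, for each $1\le j\le J$.

Join cliques $t-1$ and $t$ by a matching of $nj(t)$ edges, called bundle $t$. The graph is simple and connected, and $N=\Theta_J(n^4)$. Set $B=r$ and $m=\lceil N\log2/(2n)\rceil$. Then

$$p_m(Q)\le2^{-Q/(2n)}. \tag{8}$$

For $j\le J$ and $m'\le(2+1/J)m$, the product formula for $p_{m'}$ gives

$$p_{m'}(nj)\ge(1-o(1))\,2^{-j(1+1/(2J))}\ge(1-o(1))\,2^{-j-1/2}.$$

**Risk.** Choose $T$ uniformly among all subsets of $V$. Complementing $T$ on the cliques before bundle $t$ changes exactly the labels on that bundle. Each edge of a missed bundle therefore has error probability $1/2$. For large $n$,

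$$R^*(B,m')\ge\frac1{2N}\sum_{j=1}^J2^{j-1}\,nj\,p_{m'}(nj)\ge\frac{nJ^2}{12N}.$$

**Coverage.** Consider any family of disjoint sets. Their boundary sizes sum to at most $2N$. A set that splits a clique has boundary size at least $n^2-1$. By (8), all such sets contribute $o(1)$ to the sum defining $\mathcal C$. The set $V$ contributes zero.

Every other set is a proper union of cliques. If its boundary has $n\ell$ edges, it contributes at most $n\varphi(\ell)$, where $\varphi(\ell)=\ell2^{-\ell/2}$. On the positive integers, $\varphi\le1.1$, and $\varphi(\ell)\le2\varphi(\ell')$ whenever $\ell\ge\ell'$. At the cost of a factor two, we may therefore replace each set by one of its maximal intervals of cliques.

At most two of these disjoint intervals contain an end clique. Together they contribute at most $2.2n$.

Any other interval lies between bundles $t<t'$. Put $i=\min\{j(t),j(t')\}$ and $j=\max\{j(t),j(t')\}$. Its contribution is at most $2Jn\,2^{-(i+j)/2}$.

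Both $t$ and $t'$ are multiples of $2^{J-j}$, so the interval contains at least $2^{J-j}$ cliques. Disjointness gives $\sum2^{-j}\le1$, where the sum is over these intervals. Each bundle borders at most two intervals, so $\sum2^{-i}\le2\sum_t2^{-j(t)}=J$. Cauchy–Schwarz gives $\sum2^{-(i+j)/2}\le\sqrt J$.

Consequently, for large $n$,

$$\mathcal C(B,m)\le\frac{2(2nJ^{3/2}+2.2n)+o(1)}{N-m}\le\frac{10nJ^{3/2}}N .$$

Coverage is positive by (1). Dividing the two bounds proves the theorem. □

## C PROOFS FOR SECTION 6

### C.1 PROOF OF COROLLARY 6.1

Here $N=r(q+4)/2$, so $N/q\sim r/2$. Choose $\omega\to\infty$ with $\omega=o(h)$ and $e^{h+\omega}\le q$.

Suppose $m\le(N/q)(h-\omega)$. Since $h\le\log q$ and $N\ge q^2/2$,

$$p_m(q)\ge\Big(1-\frac m{N-q}\Big)^q\ge(1-o(1))e^{\omega-h}.$$

A family of $B$ singletons and Theorem 4.1(i) give $R^*(B,m)\ge(\frac12-o(1))e^\omega\varepsilon>\varepsilon$. This proves the lower bound.

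For the upper bound, take $m=\lceil(N/q)(h+\omega)\rceil$. Eventually $N/q\le m\le N/4$. Consider an affordable family.

- At most $B$ of its members have boundary size at least $q$. Each contributes at most $qe^{-qm/N}$.
- A set of size $1\le k\le q$ has boundary size at least $k(q-k+1)\ge q$. So at most $2B/q$ members have boundary size below $q$. Each contributes at most $\max_QQe^{-Qm/N}\le N/(em)$.

Therefore

$$\mathcal C(B,m)\le\frac Br\Big(3e^{-qm/N}+\frac2q\Big)\le5e^{-\omega}\varepsilon .$$

Apply Theorem 4.1(ii) with $m'=\lceil(2+1/\omega)m\rceil\sim rh$. The risk is at most $5c(2\omega+1)e^{-\omega}\varepsilon$, which is eventually below $\varepsilon$. □

### C.2 PROOF OF PROPOSITION 6.2

Take a clique of $B=k^2$ hubs and attach $k$ leaves to each hub. Then $N\ge B^2/2$ and $N\sim B^2/2$. Put $m_0=\lceil2N\log B/B\rceil\sim B\log B$.

In an affordable family, sets containing only leaves contribute at most $2B$ in total. A set containing some but not all hubs has boundary size at least $B-1$. A member containing all hubs contains at most $B$ leaves, so its boundary has size at least $B(k-1)$.

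At $m_0$ labels, the sets containing hubs therefore contribute at most $2Ne^{-(B-1)m_0/N}=O(1)$. Thus $\mathcal C(B,m_0)=O(1/B)$. In the stated range we eventually have $m\ge3m_0$, so Theorem 4.1(ii) gives $R^*(B,m)=O(1/B)$.

Now let $T$ be the set of hubs. The sampled edges fail to connect the hubs with probability at most

$$\sum_{1\le j\le B/2}B^je^{-j(B-j)m/N}=o(1).$$

The expected number of sampled leaf edges is $Bkm/N\le2B/5$. By Markov's inequality, with probability at least $3/5-o(1)$ the hubs are connected and fewer than $B$ leaves join their component.

On this event, the minimum-cardinality decoder declares those leaves edited and all other vertices unedited. It mispredicts every unsampled leaf edge, and there are more than $B(k-1)$ of them. Its risk is therefore $\Omega(Bk/N)=\Omega(B^{-1/2})$. □
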